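# Skew-Invariance and Properness in Multilabel Evaluation: An Impossibility Theorem and a Canonical Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluation measure should reward true probabilities, and its verdicts should survive a change in class prevalence. With one label, AUC does both. This paper proves that with two or more freely co-occurring labels, no informative measure does. Suppose that a proper measure compares classifiers in the same way after the positive examples of any one label are doubled. Then it gives an almost perfect truthful forecaster exactly the score of the constant base-rate forecast.

No continuity or decomposability is assumed. Properness can be weakened so that the theorem covers discrimination, calibration and ranking measures together. The obstruction persists under arbitrarily weak label dependence, and it has an approximate form whose constants do not depend on the number of labels. For every restricted label space, we determine exactly which information a proper skew-invariant measure can reward.

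The conflict disappears if label probabilities are replaced by *balancing probabilities*, which agree with them under conditional independence. They are elicited by an exactly skew-invariant measure with skew-invariant reliability and resolution terms. They are the only such replacement that treats the presence and absence of each label symmetrically.

**Keywords:** classifier evaluation, skew-invariance, proper scoring rules, multilabel learning, label dependence, impossibility theorem

## 1 Introduction

Label frequencies in a test set often reflect how the data were collected. Practitioners therefore prefer measures that do not react to them, such as balanced accuracy and AUC. They also want the best classifier under a measure to be obtainable from the true label probabilities, which are what their models estimate. The first requirement is skew-invariance, and the strongest form of the second is properness.

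Prati and Johari (2026) study both requirements across discrimination, calibration and ranking. They identify skew-invariant per-class quantities in each paradigm and recommend averaging them over labels. These averages are invariant under a convention that changes the counts of one label and freezes the summaries of the others. As they point out, replicating actual examples also moves the other labels, and their Experiment 3 exhibits this coupling. This leaves open whether some better measure is proper and invariant when actual examples are replicated.

We answer this question for all measures at once.

- **Impossibility (Theorem 10).** Suppose that label probabilities suffice to optimise a measure. If its comparisons survive doubling the positives of one label, it cannot reward information beyond the probability of that label. If they survive this for two labels, it cannot reward information at all.
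- **All label spaces (Theorem 13).** Such a measure can reward only the odds among label vectors that lie outside the affine hull of the others. An explicit measure attains this limit. The two requirements are thus fully compatible exactly when the label vectors are affinely independent, as in multiclass problems.
- **Approximate version (Theorem 16).** With at least three labels, the largest reward for information is at most twice the regret of using label probabilities plus three times the drift under skew. For uniformly distributed labels the sharp coefficients are two and two.
- **Repair (Theorems 19 and 20).** Supplementing the $m$ label probabilities with further outputs works only with $2^m-1$ outputs in total (Proposition 17). Replacing them works with $m$ outputs, and the symmetric replacement is unique.

Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 proves the main lemma. Sections 5 and 6 give the negative and positive results, Section 7 compares them, and Section 8 lists open questions.

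## 2 Background: Populations, Measures, and Skew

### 2.1 Populations and Measures

Let $\mathcal Y\subseteq\{0,1\}^m$ be the set of possible label vectors, with $|\mathcal Y|\ge2$. The *multilabel case* is $\mathcal Y=\{0,1\}^m$. Functions on $\mathcal Y$ are multiplied pointwise, and $\langle u,f\rangle=\sum_yu(y)f(y)$.

**Definition 1 (Population, classifier, measure).** A *population* is a finite family $P=(u_x)$ of strictly positive vectors in $\mathbb R^{\mathcal Y}$, called its *points*, taken up to a common factor. It defines the law $\Pr(X=x,Y=y)\propto u_x(y)$. Its *label distribution* $\pi$ is the law of $Y$.

A *classifier* $h$ assigns to each $x$ a finitely supported distribution $h(\cdot\mid x)$ on a fixed set of reports. Drawing $S\sim h(\cdot\mid X)$ gives a joint law $Q$ of $(Y,S)$. A *measure* is any real-valued function $M(Q)$ of such laws. Larger values are better.

Reports may be hard predictions, scores or rankings. Strict positivity excludes perfect prediction but allows arbitrarily small error.

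### 2.2 Skew-Invariance

A *skew* is a function $t(y)=\prod_j\lambda_j^{y_j}$ with all $\lambda_j>0$. It replicates $\lambda_j$-fold the examples that carry label $j$. Up to a common factor, this includes replicating negatives. We write $tP=(tu_x)$, and $tQ$ for the law proportional to $t(y)Q(y,s)$.

**Definition 2 (Invariance).** A measure is *skew-invariant* if $M(tQ)=M(Q)$ for all $t$ and $Q$. It is *order-invariant* if
$$M(Q)\ge M(Q')\iff M(tQ)\ge M(tQ')\tag{1}$$
for all skews $t$ and all $Q,Q'$ with the same label distribution. It is *order-invariant for label $j$* if (1) holds for the single skew $t(y)=2^{y_j}$.

The last condition is the weakest. Scores may change when the positives of label $j$ are doubled, provided comparisons between classifiers do not.

**Example 3 (Running example).** Let $m=2$, list the label vectors as $00,01,10,11$, and take
$$u_+=(3,1,1,3),\qquad u_-=(1,3,3,1).$$
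Both points have label probabilities $(\frac12,\frac12)$. Doubling the positives of label 1 gives $(3,1,2,6)$ and $(1,3,6,2)$, with label probabilities $(\frac23,\frac7{12})$ and $(\frac23,\frac5{12})$.

Consider a classifier with a constant first score and a second score that is higher at $+$. Its macro-AUC moves from $\frac12$ to $\frac{13}{24}$, while a constant classifier stays at $\frac12$. Macro-AUC is therefore not order-invariant.

### 2.3 Properness and Sufficiency

A *statistic* is a map $\Gamma$ on positive vectors with $\Gamma(cu)=\Gamma(u)$ for $c>0$. For $\varphi:\mathcal Y\to\mathbb R^d$, let
$$\eta_\varphi(u)=\frac{\sum_yu(y)\varphi(y)}{\sum_yu(y)}.$$
For $\varphi(y)=y$ we write $\eta=(\eta_1,\dots,\eta_m)$. These are the label probabilities.

**Definition 4 (Properness and sufficiency).** A measure is *proper* if the truthful classifier $x\mapsto\eta(u_x)$ is optimal on every population. Properness for another statistic is defined in the same way.

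A statistic $\Gamma$ *suffices for $M$ on $P$* if every classifier on $P$ is matched or beaten by one that depends on $x$ only through $\Gamma(u_x)$. It *suffices for $M$* if this holds on every population.

The matching classifier may be randomised and may depend on the whole population. Sufficiency is therefore much weaker than properness.

**Proposition 5 (Measures covered).** The statistic $\eta_\varphi$ suffices for $M$ in each of these cases:

(a) $M$ is proper for $\eta_\varphi$;

(b) $M$ depends only on $\pi$, the law of $S$, and the vectors $\mathbb E[\varphi(Y)\mathbf 1[S=s]]$.

*Proof.* Part (a) is immediate. For (b), average $h(\cdot\mid x)$ over the points that share a value of $\eta_\varphi$, with weights proportional to $\Pr(X=x)$. None of the listed quantities changes. ∎

With $\varphi(y)=y$, part (b) covers micro- and macro-averaged confusion-matrix measures, the Brier score, its class-conditional components, per-class AUC and per-class nDCG. It also covers every function of these. With $\varphi(y)=y/\mathrm{IDCG}(y)$ and $\varphi(0)=0$, it covers exemplar nDCG.

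**Remark 6 (Data matrices).** On a label matrix and a score matrix, $M$ is applied to the empirical law of the rows. Suppose that this version is bounded, and is continuous at positive cell frequencies when the report values are fixed. If it is proper in expectation for every finite sample of independent rows, then it is proper in the sense of Definition 4, by the law of large numbers and bounded convergence. The negative results below therefore cover this finite-sample notion too.

## 3 Related Work

### 3.1 Skew and Axiomatic Evaluation

The closest work is Prati and Johari (2026). Their invariance statements concern individual per-class quantities or the frozen-summary convention, so they are consistent with our results. Opitz (2024) studies prevalence invariance for multiclass confusion matrices. Byrne (2016) shows that empirical AUC is proper for independent examples and can fail to be proper otherwise.

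Two earlier impossibility results involve different axioms. Jolliffe and Stephenson (2008) show that proper scores cannot be equitable. Gösgens et al. (2021) show that monotonicity, a distance property and a constant baseline are incompatible. Both conflicts already occur with one label, whereas ours requires two.

### 3.2 Label Dependence and the Value of Information

Dembczyński et al. (2012), Koyejo et al. (2015) and Schultheis et al. (2024) identify multilabel measures that can be optimised from label probabilities. We take that property as a hypothesis and ask what it excludes.

Our proofs use the garbling order of Blackwell (1953). Building an experiment from small random-walk steps is familiar in information economics (Morris and Strack, 2019), as are conflicts between prior-independence and posterior-based costs (Denti et al., 2022). The step that appears to be new is to take the small moves under different skews, so that each is invisible to the label probabilities.

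### 3.3 Ingredients of the Constructions

The pairwise measure in Section 5.2 combines class pairing (Hand and Till, 2001) with pairwise conditioning (Kalbfleisch, 1978; Liang and Qin, 2000). Its finite-sample analysis follows Byrne's argument for AUC.

The loss in Section 6 belongs to the family used in boosting (Friedman et al., 2000) and in normaliser-free estimation of exponential families (Vuffray et al., 2016; Shah et al., 2021). Its minimum is a capacity of the kind studied by Gurvits (2008). Convexity of level sets is a standard tool in elicitation (Osband, 1985). Our contribution there is the invariant measure and the uniqueness of its target.

## 4 Comparing Populations: The Splitting Lemma

**Definition 7 (Comparison and exactness).** Fix $M$, and let $P,P'$ have the same label distribution. Write $P\succeq P'$ if every classifier on $P'$ is matched or beaten by some classifier on $P$.

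Call $P'$ a *garbling* of $P$ if $u'_{x'}=\sum_xg(x'\mid x)u_x$ for a stochastic matrix $g$. Merging points, which means adding their vectors, is a garbling. Let $P^0$ be the population obtained by merging all points of $P$.

A statistic $\Gamma$ is *exact for $M$* if it suffices for $M$, and $P^0\succeq P$ holds only when $\Gamma$ is constant on $P$.

The relation $\succeq$ is transitive. The statement $P^0\succeq P$ says that the features are worthless under $M$. Exactness says that this happens precisely when the features do not affect $\Gamma$.

For a set $J$ of labels, let $T_J$ be the group of skews $\prod_{j\in J}2^{n_jy_j}$ with $n_j\in\mathbb Z$.

**Lemma 8 (Elementary properties).**

(a) If $P'$ is a garbling of $P$, then $P\succeq P'$.

(b) If $M$ is order-invariant for every $j\in J$, then $P\succeq P'\iff tP\succeq tP'$ for all $t\in T_J$. If $M$ is order-invariant, this holds for all skews.

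(c) For every $P$ there is $\varepsilon>0$ with the following property. Let $R$ have the same label distribution, and let a function $\hat y$ on its points satisfy $\Pr(\hat y(X)=y\mid Y=y)\ge1-\varepsilon$ for all $y$. Then $P$ is a garbling of $R$.

*Proof.* (a) Compose the garbling with the classifier.

(b) A classifier with law $Q$ on $P$ has law $tQ$ on $tP$. The skews satisfying (1) form a group.

(c) Let $K(y,x)=\Pr(X=x\mid Y=y)$ in $P$, and let $A(y,y')=\Pr(\hat y(X)=y'\mid Y=y)$ in $R$. All entries of $K$ are positive. If $A$ is close enough to the identity, then $G=A^{-1}K$ has positive entries and unit row sums. Applying $\hat y$ and then $G$ gives the channel $AG=K$. ∎

Fix $\varphi$. Let $L\subseteq\mathbb R^{\mathcal Y}$ be spanned by the constant $1$ and the coordinates of $\varphi$, and put
$$L_J=\{f:\ gf\in L\text{ for every function }g\text{ of }(y_j)_{j\in J}\}.$$
A *domain* is a nonempty open set $\Omega$ of positive vectors that is closed under positive scaling and under skews. A population is *in $\Omega$* if all its points are.

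**Lemma 9 (Splitting lemma).** Let $M$ be order-invariant for every $j\in J$, and let $\eta_\varphi$ suffice for $M$ on every population in a domain $\Omega$. Let $P'$ be a population in $\Omega$ with two points $u_1,u_2$ whose connecting segment lies in $\Omega$. Put $u=u_1+u_2$, and suppose that for some $c\in(0,1)$,
$$\langle u_1,f\rangle=c\,\langle u,f\rangle\qquad\text{for all }f\in L_J.\tag{2}$$
Then the population $P$ obtained by merging $u_1$ and $u_2$ satisfies $P\succeq P'$.

*Proof.* Put $d=u_1/c-u$ and $z_\tau=u+\tau d$. Then
$$u_1=c\,z_1,\qquad u_2=(1-c)\,z_{-c/(1-c)}.$$
Since $\Omega$ is open and closed under scaling, there are rationals $\tau_-<-c/(1-c)$ and $\tau_+>1$ such that $z_\tau\in\Omega$ for all $\tau\in[\tau_-,\tau_+]$.

*Step 1: decompose the direction.* The span of $T_J$ is closed under products and contains $1$ and $2^{y_j}=1+y_j$ for $j\in J$. It is therefore the space of all functions of $(y_j)_{j\in J}$. As $T_J$ is a group,
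$$L_J=\bigcap_{t\in T_J}tL,\qquad L_J^\perp=\sum_{t\in T_J}(tL)^\perp .$$
By (2), $d\in L_J^\perp$. Hence $d=d_1+\dots+d_r$, where for some $t_k\in T_J$,
$$\langle t_kd_k,f\rangle=0\qquad\text{for all }f\in L.\tag{3}$$
By compactness, choose $\delta>0$ such that $\tau_\pm\in\delta\mathbb Z$ and $z_\tau\pm r\delta d_k\in\Omega$ for all $k$ and all $\tau\in[\tau_-,\tau_+]$.

*Step 2: one small split has no value.* Let a population $R$ in $\Omega$ contain a point $pz_\tau$, with $p>0$ and $\tau\in\delta\mathbb Z\cap(\tau_-,\tau_+)$. Let $R'$ replace this point by $\frac p2z_{\tau+\delta}$ and $\frac p2z_{\tau-\delta}$. We claim that $R\succeq R'$.

First replace $pz_\tau$ by $r$ copies of $pz_\tau/r$, which is a garbling. Then, for $k=1,\dots,r$ in turn, replace the $k$th copy by the two points
$$\frac p{2r}\,(z_\tau\pm r\delta d_k).$$
Call the populations before and after this replacement $R_{k-1}$ and $R_k$.

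By (3), the two new points have the same value of $\eta_\varphi$ after the skew $t_k$. By sufficiency, every classifier on $t_kR_k$ is matched by one that treats these two points alike. Such a classifier induces the same law as a classifier on $t_kR_{k-1}$. Thus $t_kR_{k-1}\succeq t_kR_k$, and Lemma 8(b) gives $R_{k-1}\succeq R_k$.

Finally merge the $r$ points with a plus sign, and merge those with a minus sign. The sums are $\frac p2(z_\tau\pm\delta d)$, which proves the claim.

*Step 3: iterate.* Let $\nu_n$ be the law at time $n$ of the simple random walk on $\delta\mathbb Z$, started at $0$ and absorbed at $\tau_\pm$. Let $P_n$ replace the point $u$ of $P$ by the points $\nu_n(\tau)z_\tau$ with $\nu_n(\tau)>0$. Finitely many applications of Step 2 and of merging give $P\succeq P_n$. The law $\nu_n$ has mean zero, and
$$\omega_n:=\nu_n(\tau_+)\longrightarrow\frac{|\tau_-|}{\tau_++|\tau_-|}.$$

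*Step 4: recover the split exactly.* For large $n$, put
$$g_-=c-\frac c{\tau_+},\qquad g_+=g_-+\frac c{\omega_n\tau_+}.$$
Then $0<g_-<g_+$ and $g_+\to c+c/|\tau_-|<1$. Fix $n$ with $g_+<1$.

Send the point at $\tau_+$ to a first output with probability $g_+$, and send each other new point there with probability $g_-$. Send the remaining mass of the new points to a second output. The first output has vector
$$g_-u+(g_+-g_-)\,\omega_nz_{\tau_+}=cu+cd=u_1,$$
so the second has vector $u_2$. Thus $P'$ is a garbling of $P_n$, and $P\succeq P_n\succeq P'$. ∎

The proof makes only finitely many comparisons. This is why it needs no continuity of $M$.

## 5 The Impossibility Theorem

### 5.1 The Multilabel Case

**Theorem 10 (Impossibility).** Let $\mathcal Y=\{0,1\}^m$ with $m\ge2$.

(a) If $\eta$ suffices for $M$ and $M$ is order-invariant for label $j$, then $\eta_j$ alone suffices for $M$.

(b) If $\eta$ suffices for $M$ and $M$ is order-invariant for two distinct labels, then every classifier on every population is matched or beaten by one that ignores the features. In particular, if $M$ is proper, every truthful classifier has the same score as the constant report $\mathbb E[Y]$.

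(c) Let $M$ be order-invariant for two distinct labels, and assume only that $\eta$ suffices on the populations in some domain $\Omega$. Then $P\succeq P'$ for any two populations in $\Omega$ with the same label distribution.

*Proof.* Here $L$ is the space of affine functions on the cube. If $f=c_0+\sum_kc_ky_k$ and $y_jf$ is affine, then $c_k=0$ for $k\ne j$. Hence $L_{\{j\}}=\operatorname{span}(1,y_j)$.

For $j\ne k$, a member of $L_{\{j,k\}}$ lies in $L_{\{j\}}\cap L_{\{k\}}$ and is constant. Its product with $y_jy_k$ must be affine, so $L_{\{j,k\}}=\{0\}$.

(a) Take $\Omega$ to be all positive vectors. Two points with the same $\eta_j$ satisfy (2) with $c=\langle u_1,1\rangle/\langle u,1\rangle$. Apply Lemma 9 until all such points are merged.

(b) Condition (2) is now vacuous. All points can be merged, so $P^0\succeq P$. Also $P\succeq P^0$ by Lemma 8(a). For a proper measure, the truthful classifiers attain the two optimal values, which are therefore equal.

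(c) Split a point $u$ of $P$ by observing a copy of $Y_j$ that is flipped with probability $\varepsilon\in(0,1)$. Every positive combination of the two new points is $u$ times a positive function of $y_j$, so it lies in $\Omega$. Lemma 9 therefore applies.

Doing this at all points and for all labels gives $P\succeq R$, where $R$ reveals $Y$ with conditional error at most $m\varepsilon$. For small $\varepsilon$, Lemma 8(c) gives $R\succeq P'$. ∎

**Remark 11 (Scope).** Part (a) is attained by $\mathrm{AUC}_j$, which is proper and is unchanged by replicating the positives of label $j$.

In part (c), fix any $\kappa>0$ and let $\Omega$ consist of the vectors $\rho e^g$, where $\rho$ is proportional to a positive product law and $\max|g|<\kappa$. The obstruction thus remains if properness is required only for labels that are almost conditionally independent. Theorem 19 shows that it disappears under exact conditional independence.

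### 5.2 General Label Spaces and General Means

Now let $\mathcal Y$ and $\varphi$ be arbitrary.

**Definition 12 (Isolated vectors and the pairwise Brier score).** A label vector $y$ is *isolated* if $\varphi(y)$ is outside the affine hull of $\{\varphi(y'):y'\ne y\}$. Equivalently, its indicator $\mathbf 1_y$ belongs to $L$. Let $C$ be the set of isolated vectors.

Take the reports to be the values of $\eta_\varphi$. For $y\in C$, a report $s=\eta_\varphi(u)$ determines $q_y(s)=u(y)/\langle u,1\rangle>0$. For distinct $y,y'\in C$, put
$$r_{yy'}(s,s')=\frac{q_y(s)q_{y'}(s')}{q_y(s)q_{y'}(s')+q_{y'}(s)q_y(s')}.$$
The *pairwise Brier score* is
$$\mathrm{PB}(Q)=\sum_{\{y,y'\}\subseteq C}\ \sum_{s,s'}Q(s\mid y)\,Q(s'\mid y')\,\bigl(1-r_{yy'}(s,s')\bigr)^2,$$
where the outer sum is over unordered pairs of distinct vectors. On a sample, a pair containing an unobserved label vector contributes zero.

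**Theorem 13 (What an invariant measure can reward).** Let $\Gamma_C(u)$ be the restriction of $u$ to $C$, up to scale. It is constant if $|C|\le1$.

(a) If $M$ is order-invariant for every label and $\eta_\varphi$ suffices for $M$, then $\Gamma_C$ suffices for $M$.

(b) The measure $-\mathrm{PB}$ is skew-invariant and proper for $\eta_\varphi$, and $\Gamma_C$ is exact for it. It is also proper in expectation on every finite sample of independent rows with positive label laws.

*Proof.* (a) Let $J$ contain all labels. If $f\in L_J$ and $f(y)\ne0$, then $\mathbf 1_yf\in L$, so $y\in C$. Thus members of $L_J$ vanish outside $C$. Two points with proportional restrictions to $C$ therefore satisfy (2), and Lemma 9 allows them to be merged.

(b) A skew does not change $Q(s\mid y)$, which gives invariance. Fix $\{y,y'\}$ and normalise $P$ to total mass one. Put
$$w_{xx'}=u_x(y)u_{x'}(y')+u_x(y')u_{x'}(y),\qquad \rho_{xx'}=\frac{u_x(y)u_{x'}(y')}{w_{xx'}}.$$
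Since $r_{yy'}(s',s)=1-r_{yy'}(s,s')$, symmetrising in $x,x'$ writes the corresponding term of PB as
$$\frac1{2\pi(y)\pi(y')}\sum_{x,x'}w_{xx'}\Bigl(\mathbb E\bigl[(r_{yy'}(S,S')-\rho_{xx'})^2\bigr]+\rho_{xx'}(1-\rho_{xx'})\Bigr),\tag{4}$$
where $S\sim h(\cdot\mid x)$ and $S'\sim h(\cdot\mid x')$ are independent.

Truthful reports make every square vanish, so they are optimal. By (a), $\Gamma_C$ then suffices. A classifier that ignores the features has $\mathbb E[r_{yy'}(S,S')]=\frac12$. It can be optimal only if all the $\rho_{xx'}$ equal $\frac12$, which means that $\Gamma_C$ is constant.

For independent rows with laws $\mu_i$ and reports $s_i$, the expected term is
$$\sum_{i\ne k}\kappa_{ik}\,\mu_i(y)\mu_k(y')\bigl(1-r_{yy'}(s_i,s_k)\bigr)^2,\qquad \kappa_{ik}=\mathbb E\frac1{(1+N_y)(1+N_{y'})}.$$
Here $N_y$ and $N_{y'}$ count occurrences among the rows other than $i,k$. Since $\kappa_{ik}=\kappa_{ki}$, the symmetrisation leading to (4) applies again. ∎

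**Corollary 14 (Dichotomy).** The label probabilities are exact for some order-invariant measure if and only if $\mathcal Y$ is affinely independent.

*Proof.* If $\mathcal Y$ is affinely independent, then $C=\mathcal Y$, the statistics $\eta$ and $\Gamma_C$ determine each other, and Theorem 13(b) applies.

Otherwise choose $y\notin C$ and a positive $u$. The vectors $u$ and $u+\mathbf 1_y$ agree on $C$. Their label probabilities differ, because $y$ is an extreme point of the cube and so $\eta(u)\ne y$. Theorem 13(a), applied to this two-point population, rules out exactness. ∎

One-hot labels, cumulative ordinal labels and root-to-node paths in a tree are affinely independent. In contrast, $C$ is empty for label sets of a fixed size $k$ with $2\le k\le m-2$, because two disjoint swaps place any such set in a parallelogram. It is also empty on the cube when $\varphi$ lists all products of fewer than $m$ labels, because $\mathbf 1_y$ has degree $m$.

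### 5.3 Approximate Invariance and Approximate Properness

Return to $\mathcal Y=\{0,1\}^m$, and let $M$ be bounded. Write $W(P)$ for the supremum of $M$ over classifiers on $P$. Write $P^\eta$ for $P$ with the points of equal $\eta$ merged. Define
$$\mathrm{Regret}=\sup_P\,[W(P)-W(P^\eta)],\qquad \mathrm{Drift}=\sup_{Q,t}|M(tQ)-M(Q)|,$$
$$\mathrm{Gain}_\pi=\sup\{W(P)-W(P^0):P\text{ has label distribution }\pi\}.$$
Proper measures have zero regret, and skew-invariant measures have zero drift. The gain is the largest reward that $M$ offers for using the features.

Under extreme skews, the many small splits of Lemma 9 can be replaced by two large ones. Let $B(z)$ be the Hamming ball of radius one about a vertex $z$, and let $|y-z|$ denote Hamming distance.

**Lemma 15 (One large split).** Let $u$ be positive, and let $k(x\mid y)$ be a strictly positive channel with finitely many outputs that is the same for all $y\in B(z)$. Put $t_\delta(y)=\delta^{|y-z|}$, which is a skew up to scale. For all small $\delta>0$ there is a strictly positive channel $k_\delta$, with $k_\delta\to k$ as $\delta\to0$, such that
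$$\eta\bigl(t_\delta\,u\,k_\delta(x\mid\cdot)\bigr)=\eta(t_\delta u)\qquad\text{for every }x.$$

*Proof.* Flipping coordinates, assume $z=0$. Let $k_0$ be the common distribution on $B(0)$, and let $e_j$ be the unit vectors. For $|y|\ge2$, put $D_x(y)=u(y)\bigl(k(x\mid y)-k_0(x)\bigr)$ and $k_\delta(x\mid y)=k(x\mid y)$. On the ball, put
$$k_\delta(x\mid e_j)=k_0(x)-\frac1{u(e_j)}\sum_{|y|\ge2}y_j\,\delta^{|y|-1}D_x(y),$$
$$k_\delta(x\mid0)=k_0(x)+\frac1{u(0)}\sum_{|y|\ge2}(|y|-1)\,\delta^{|y|}D_x(y).$$
The corrections sum to zero over $x$ and tend to zero with $\delta$, so $k_\delta$ is a positive channel for small $\delta$. Substitution gives
$$\sum_y\delta^{|y|}u(y)\bigl(k_\delta(x\mid y)-k_0(x)\bigr)f(y)=0\qquad\text{for }f=1,y_1,\dots,y_m,$$
which implies the claim. ∎

**Theorem 16 (Quantitative impossibility).** Let $m\ge3$. Every bounded measure satisfies, for every positive $\pi$,
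$$\mathrm{Gain}_\pi\le2\,\mathrm{Regret}+3\,\mathrm{Drift}.$$
For uniform $\pi$,
$$\mathrm{Gain}_\pi\le2\,\mathrm{Regret}+2\,\mathrm{Drift},$$
and neither coefficient in this second inequality can be lowered.

*Proof.* Fix $P$ with label distribution $\pi$. The *noisy version* of a function $f(y)$ outputs $f(y)$ with probability $1-\varepsilon$, and otherwise outputs a uniform element of the range of $f$.

Let $f_1(y)=y$ outside $B(0)$ and $f_1=*$ on it. Let $f_2(y)=y$ on $B(0)$ and $f_2=*$ outside it. Since $m\ge3$, the function $f_2$ is constant on $B(\mathbf 1)$.

Split $P^0$ by Lemma 15, with centre $0$ and the noisy version of $f_1$. This gives a population $R_1$ and a skew $t_1$ with $(t_1R_1)^\eta=t_1P^0$.

Next split every point of $R_1$ by Lemma 15, with centre $\mathbf 1$, the noisy version of $f_2$, and a common $\delta$. This gives $R_2$ and $t_2$ such that $(t_2R_2)^\eta$ is a garbling of $t_2R_1$.

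The pair $(f_1,f_2)$ determines $y$. If $\varepsilon$ and then the two values of $\delta$ are chosen small enough, Lemma 8(c) makes $P$ a garbling of $R_2$. Therefore
$$\begin{aligned}
W(P)\le W(R_2)&\le W(t_2R_2)+\mathrm{Drift}\\
&\le W(t_2R_1)+\mathrm{Regret}+\mathrm{Drift}\\
&\le W(t_1R_1)+\mathrm{Regret}+2\,\mathrm{Drift}\\
&\le W(t_1P^0)+2\,\mathrm{Regret}+2\,\mathrm{Drift}.
\end{aligned}$$
Since $W(t_1P^0)\le W(P^0)+\mathrm{Drift}$, the first inequality follows.

For uniform $\pi$, let $f_1(y)$ instead be the unordered pair $\{y,\mathbf 1-y\}$. Its noisy version leaves all label probabilities at $\frac12$, so we may take $t_1=1$. Let $f_2$ indicate a set that contains $B(0)$ and exactly one member of each complementary pair, and use centre $0$ for the second split. The displayed chain gives the second inequality.

*The coefficient of the drift.* Let BS be the macro-averaged Brier score. Take $M=\max(0,1-4\,\mathrm{BS})$ when the label distribution is uniform, and $M=\frac12$ otherwise. The gain is $1$, the regret is $0$, and the drift is at most $\frac12$.

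*The coefficient of the regret.* Use reports in $\{0,1\}$. Let $M=1$ if $\Pr(S=y_1\mid Y=y)>\frac12$ for all $y$. Let $M=0$ if $S$ is independent of $Y$, and let $M=\frac12$ otherwise. The gain is $1$ and the drift is $0$.

If $\eta$ is constant on $P$, every report is independent of $Y_1$, so $W(P)\le\frac12$. Otherwise $\eta$ takes a value different from $\mathbb E[Y]$. The indicator of that value is not independent of $Y$, so $W(P^\eta)\ge\frac12$. Hence the regret is at most $\frac12$. ∎

## 6 The Repair: Balancing Probabilities

### 6.1 Adding Outputs

One possible response is to keep rewarding information about label probabilities while letting the classifier report more. This requires the entire joint distribution.

**Proposition 17 (Cost of keeping the label probabilities).** Let $M$ be order-invariant, and suppose that $P^0\succeq P$ only when $\eta$ is constant on $P$. Then every statistic that suffices for $M$ determines $u$ up to scale. If that statistic is continuous with values in $\mathbb R^d$, then $d\ge|\mathcal Y|-1$.

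*Proof.* Let $\Gamma$ suffice and let $\Gamma(u)=\Gamma(u')$. Then $\{u+u'\}\succeq\{u,u'\}$. By Lemma 8(b) and the hypothesis, $\eta(tu)=\eta(tu')$ for every skew $t$.

The functions $\log\sum_yu(y)e^{\theta\cdot y}$ and $\log\sum_yu'(y)e^{\theta\cdot y}$ therefore have the same gradient in $\theta$. Linear independence of the exponentials gives $u\propto u'$. The dimension bound follows from invariance of domain. ∎

The bound is attained by $-\mathrm{PB}$ when $\varphi$ lists all but one of the indicators $\mathbf 1_y$.

### 6.2 Replacing Outputs

Let $\mathcal Y=\{0,1\}^m$, and fix reference prevalences $a\in(0,1)^m$ in advance. For positive $u$, put
$$F_u(\gamma)=\sum_yu(y)\,e^{-\gamma\cdot(y-a)},\qquad\gamma\in\mathbb R^m.$$
This function is strictly convex and coercive, because $a$ is interior to the cube. Denote its minimiser by $\gamma(u)$ and its minimum by $\operatorname{cap}(u)$. The minimiser is characterised by
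$$\eta\bigl(e^{-\gamma(u)\cdot y}\,u\bigr)=a.\tag{5}$$

**Definition 18 (Balancing probabilities and the capacity ratio).** The *balancing probabilities* $b^a(u)\in(0,1)^m$ are given, coordinatewise, by
$$\operatorname{logit}b^a(u)=\gamma(u)+\operatorname{logit}a.$$
For reports in $(0,1)^m$, the *capacity ratio* is
$$\mathrm{CR}(Q)=\frac{\operatorname{cap}(v_Q)}{\operatorname{cap}(\pi)},\qquad v_Q(y)=\sum_sQ(y,s)\,e^{-(\operatorname{logit}s)\cdot(y-a)}.$$

By (5), $b^a$ records the skew that must be removed to bring all labels to their reference prevalences at once. For $a=(\frac12,\dots,\frac12)$, the loss inside $v_Q$ is
$$\prod_{j=1}^m\Bigl(\frac{1-s_j}{s_j}\Bigr)^{y_j-1/2}.$$
In matrix terms, this is the exponential cell loss multiplied along each row. It is convex in the logits.

**Theorem 19 (An invariant measure with $m$ outputs).**

(a) CR is skew-invariant.

(b) A classifier minimises CR if and only if $\operatorname{logit}S=\operatorname{logit}b^a(u_X)+\theta$ almost surely, for a constant $\theta\in\mathbb R^m$. Thus $-\mathrm{CR}$ is proper for $b^a$, and $b^a$ is exact for it.

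(c) If the labels are independent under $u$, then $b^a(u)=\eta(u)$.

(d) Put $Q_s=Q(\cdot,s)$. Then $\log\mathrm{CR}=\mathrm{REL}-\mathrm{RES}$, where
$$\mathrm{REL}=\log\frac{\operatorname{cap}(v_Q)}{\sum_s\operatorname{cap}(Q_s)},\qquad \mathrm{RES}=\log\frac{\operatorname{cap}(\pi)}{\sum_s\operatorname{cap}(Q_s)}$$
are both nonnegative and both skew-invariant.

*Proof.* For $t(y)=e^{\theta\cdot y}$, we have $F_{tu}(\gamma)=e^{\theta\cdot a}F_u(\gamma-\theta)$. Hence
$$\gamma(tu)=\gamma(u)+\theta,\qquad\operatorname{cap}(tu)=e^{\theta\cdot a}\operatorname{cap}(u).\tag{6}$$

(a) Passing from $Q$ to $tQ$ multiplies each of $\pi$, $v_Q$ and $Q_s$ by $t/\langle t,\pi\rangle$. By (6), all their capacities change by the same factor.

(b) Normalise $P$ to total mass one. Then
$$\operatorname{cap}(v_Q)=\min_\gamma\sum_{x,s}h(s\mid x)\,F_{u_x}(\operatorname{logit}s+\gamma)\ \ge\ \sum_x\operatorname{cap}(u_x).\tag{7}$$
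Equality holds exactly when some $\gamma$ satisfies $\operatorname{logit}s+\gamma=\gamma(u_x)$ whenever $h(s\mid x)>0$. A classifier that ignores the features can do this only if $b^a$ is constant.

(c) Multiplying a product law by $e^{-\gamma\cdot y}$ subtracts $\gamma$ from its logits. So (5) gives $\gamma(u)=\operatorname{logit}\eta(u)-\operatorname{logit}a$.

(d) The identity is immediate, and invariance follows as in (a). Apply (7) to the population $(Q_s)$. The classifier that reports $s$ gives $\mathrm{REL}\ge0$, and a constant classifier gives $\mathrm{RES}\ge0$. ∎

The offset in (b) cannot be avoided. By (6), a skew shifts the truthful logits by a constant, and an invariant measure must have the same optimal classifiers before and after. Part (d) contrasts with the Murphy terms of the Brier score, which are skew-sensitive in general (Prati and Johari, 2026).

### 6.3 Uniqueness

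Call a statistic with values in $(0,1)^m$ a *repair* if it equals $\eta$ on product laws and is exact for some order-invariant measure. Call it *symmetric* if, for each $j$, exchanging the two values of label $j$ replaces $\Gamma_j$ by $1-\Gamma_j$ and leaves the other coordinates unchanged. The label probabilities have this symmetry.

**Theorem 20 (Uniqueness of the repair).**

(a) For each $a\in(0,1)^m$, $b^a$ is the only repair that equals $a$ whenever $\eta=a$.

(b) The statistic $b^{1/2}$, with all reference prevalences equal to $\frac12$, is the only symmetric repair.

No regularity of the statistic or the measure is assumed.

*Proof.* Each $b^a$ is a repair by Theorem 19, and it has the property in (a) by (5). When all $a_j=\frac12$, flipping label $j$ changes the sign of $\gamma_j(u)$ only, so $b^{1/2}$ is symmetric.

Now let $\Gamma$ be any repair. By exactness,
$$\Gamma(u)=\Gamma(u')\iff\{u+u'\}\succeq\{u,u'\}.$$
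This has two consequences.

First, by Lemma 8(b), $\Gamma(u)=\Gamma(u')$ implies $\Gamma(tu)=\Gamma(tu')$. Taking $u'$ to be the product law with label probabilities $\Gamma(u)$ gives
$$\operatorname{logit}\Gamma(e^{\theta\cdot y}u)=\operatorname{logit}\Gamma(u)+\theta.\tag{8}$$

Second, the level sets of $\Gamma$ are closed under addition. Indeed, the population $\{\frac u2,\frac{u'}2,\frac{u+u'}2\}$ is a garbling of $\{u,u'\}$. If $\Gamma(u)=\Gamma(u')$, its features are therefore worthless, and exactness makes $\Gamma$ constant on it.

(a) Take $\theta=-\gamma(u)$ in (8). By (5), the left side is $\operatorname{logit}a$, so $\Gamma(u)=b^a(u)$.

(b) Take $\theta=-\operatorname{logit}\Gamma(u)$ and $v=e^{\theta\cdot y}u$. By (8), $\Gamma(v)=(\frac12,\dots,\frac12)$. By symmetry, the same holds for every vector obtained from $v$ by flipping labels.

Fix $j$, and add up the $2^{m-1}$ vectors obtained by flipping subsets of the other labels. The sum lies in the same level set. It is also proportional to the product law with probability $\eta_j(v)$ for label $j$ and $\frac12$ for the others. Hence $\eta_j(v)=\frac12$.

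This holds for every $j$. By (5), $\gamma(u)=-\theta$, that is, $\Gamma(u)=b^{1/2}(u)$. ∎

**Example 21 (Running example: the repair).** For $m=2$ and $a=(\frac12,\frac12)$, equation (5) gives $e^{\gamma_1+\gamma_2}=u_{11}/u_{00}$ and $e^{\gamma_1-\gamma_2}=u_{10}/u_{01}$. Thus
$$\frac{b_1}{1-b_1}=\sqrt{\frac{u_{10}u_{11}}{u_{00}u_{01}}},\qquad\frac{b_2}{1-b_2}=\sqrt{\frac{u_{01}u_{11}}{u_{00}u_{10}}}.$$
Both points of Example 3 have $b=(\frac12,\frac12)$. After the positives of label 1 are doubled, both have $b=(\frac23,\frac12)$. The skew doubles the odds of label 1 and creates no difference between the points.

## 7 Synthesis

The table lists when a skew-invariant measure can be proper for a given report and still reward information.

| Setting | Truthful report | Outcome |
|---|---|---|
| Affinely independent label vectors | Label probabilities | Possible: PB |
| Multilabel, conditionally independent | Label probabilities | Possible: CR |
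| Multilabel, arbitrarily weak dependence | Label probabilities | Impossible |
| Multilabel | All moments of order below $m$ | Impossible |
| Multilabel | Joint law, $2^m-1$ outputs | Possible: PB |
| Multilabel | Balancing probabilities, $m$ outputs | Possible: CR |

In each possible case, the truthful report after a skew is determined by the report before it. In each impossible case, a skew exposes information that the report had discarded. Lemma 9 shows that repeating this exposes everything.

## 8 Conclusion

The coupling between labels seen under resampling cannot be removed by a better cell operator or averaging scheme. In the multilabel case, any measure that can be optimised from label probabilities and rewards the use of features must change some comparison between classifiers when prevalences change. An evaluator who needs invariance must restrict the label structure or ask for a different report. Balancing probabilities provide such a report with one output per label.

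Three questions remain open. First, CR is shown to be proper at the population level. Its finite-sample behaviour needs separate study, since a product over many labels can have large variance. Second, Theorem 20 does not classify repairs that satisfy neither of its two side conditions. Third, for general label distributions, the best coefficient of the drift in Theorem 16 is known only to lie between two and three.
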